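# Uniform Finite Approximations of Bayes-Adaptive POMDPs with Optimal Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes-Adaptive POMDP has infinitely many states, because its state includes Dirichlet counts. Ross, Chaib-draa and Pineau showed that a single finite POMDP approximates the value of every plan from every count vector. We study how small such a uniform approximation can be. Suppose there are $d$ free parameters in $r$ unknown distributions, the effective horizon is $H$, and the relative precision is $\epsilon$. Their model has at least of order $(H^3/\epsilon)^{d+r}$ states. For every $\delta>0$ we construct one with $O(H^{d/2}(H/\epsilon)^\delta)$ states, by projecting counts to beliefs. The exponent $d/2$ is optimal. The last factor cannot be replaced by a polylogarithm of $1/\epsilon$: for long horizons, the optimal worst-case size is $\Theta((H/\epsilon)^{d/2})$. If counts must be projected to single states, as in the original theorem, we still attain the exponent $d/2$, and we show that a factor $\epsilon^{-d}$ becomes unavoidable.

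## 1 Introduction

An agent in a partially observable environment often has to learn the transition and observation probabilities while it acts. The Bayes-Adaptive POMDP (BAPOMDP) of Ross, Chaib-draa and Pineau [1], which builds on Duff's model [2], turns this into a planning problem by placing Dirichlet counts in the hidden state. The main result of [1] (Theorems 4.2 and 4.3 there) replaces the infinite state space by a finite one. The replacement is *uniform*: the same finite model serves all count vectors, so its value function can be reused whatever the agent has learned. This is a stronger requirement than approximating the problem for one fixed prior.

To our knowledge, the count truncation of [1], also presented in [3, 4], is the best published uniform approximation. Abstractions of Bayesian beliefs have since been studied in the fully observable case [5]. The closest result outside reinforcement learning is that of Hayashi and Tan [6], who build on Rissanen's quantization [7]. They show that $n^{d/2+o(1)}$ codewords are necessary and sufficient to reproduce the law of $n$ samples from a regular $d$-parameter family with vanishing error. Their decoder has unlimited working memory. A finite POMDP has to produce its samples one at a time, and everything it remembers, including the time, counts towards its size.

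In this paper we show that the exponent $d/2$ can nevertheless be attained, even when the error is an arbitrary inverse power of the horizon. The main step is a hidden Markov model with $n^{1/2+o(1)}$ states that imitates $n$ tosses of *any* coin with polynomially small error, the bias entering only through the initial distribution. We also prove lower bounds, which give the exact order of the optimal size for long horizons.

Two ideas come from work on the coin problem, where a small machine reads tosses instead of producing them. Our lower bound adds up information over time scales, as do Braverman, Garg and Woodruff [8]. Our upper bound uses a recursion that avoids storing its whole stack, a goal that Braverman, Garg and Zamir [9] reach by a different construction.

## 2 POMDP

Let $S$, $A$ and $Z$ be finite sets of states, actions and observations. Let $R:S\times A\to\mathbb R$ be the reward and $\gamma\in(0,1)$ the discount factor. We write

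$$H=\frac1{1-\gamma},\qquad V=H\|R\|_\infty .$$

A *model* $\theta$ consists of the transition distributions $T^{sa\cdot}$ and the observation distributions $O^{s'a\cdot}$, which we call its *rows*. It has

$$d=|S||A|(|S|+|Z|-2)$$

free parameters, and we assume $d\ge1$. The number of rows with at least two outcomes is denoted by $r$.

A *plan* $\pi$ chooses actions from past observations over some finite horizon. Its expected discounted return from state $s$ in model $\theta$ is $\alpha_\pi^\theta(s)$. Distances between probability laws are in total variation.

## 3 Bayes-Adaptive POMDP

A state of the BAPOMDP is a triple $(s,\phi,\psi)$, where $\phi$ and $\psi$ hold nonnegative integer counts for the transition and observation rows. Every row has a positive total. When a row is used, an outcome is drawn in proportion to its count, and that count increases by one.

Each row is thus a Pólya urn. By Dirichlet conjugacy, the $\alpha$-vector of a plan is

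$$\alpha_\pi(s,\phi,\psi)=\mathbb E_{\theta\sim \mathrm{Dir}(\phi,\psi)}\,\alpha^\theta_\pi(s), \tag{1}$$

where the rows of $\theta$ are independent and zero counts give zero probabilities.

A *finite model* has a finite state set $\tilde S$, a physical state $s(x)\in S$ for each $x\in\tilde S$, and a time-independent kernel $\Pr(x',z\mid x,a)$. As in [1], its reward is the original $R(s(x),a)$, and the observation may depend on the whole transition. Its $\alpha$-vectors are written $\tilde\alpha_\pi$.

**Definition 3.1.** *A finite model is a uniform $\epsilon$-approximation if there is a projection $\mathcal P$, sending each $(s,\phi,\psi)$ to a belief on $\{x:s(x)=s\}$, such that for all $(s,\phi,\psi)$ and all plans $\pi$,*

$$\big|\mathbb E_{x\sim\mathcal P(s,\phi,\psi)}\,\tilde\alpha_\pi(x)-\alpha_\pi(s,\phi,\psi)\big|\le\epsilon V .$$

*The projection is deterministic if all its values are point masses.*

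Both kinds of projection give the same planning guarantee. Extend $\mathcal P$ linearly to beliefs. At any belief $b$ and any horizon, a plan that is optimal for the finite model at $\mathcal Pb$ loses at most $2\epsilon V$ in the BAPOMDP.

Theorem 4.3 of [1] gives a uniform $\epsilon$-approximation with a deterministic projection. In our normalization, and for $\gamma\ge1/2$, its cap on each row total is at least of order $H^3/\epsilon$. It therefore has at least of order $(H^3/\epsilon)^{d+r}$ states.

## 4 Approximating the BAPOMDP: Upper and Lower Bounds

Throughout, $0<\epsilon\le1$.

### 4.1 Approximate Finite Models

Our main result removes the polynomial dependence on the precision and brings the exponent of the horizon arbitrarily close to $d/2$.

**Theorem 4.1.** *For all $d\ge1$ and $\delta>0$ there is a constant $C_{d,\delta}$ such that every BAPOMDP with $d$ free parameters has a uniform $\epsilon$-approximation with at most*

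$$C_{d,\delta}\,|S|\,H^{d/2}\,(H/\epsilon)^{\delta}$$

*states. Its kernel and projection do not depend on $R$. The same finite model gives the same guarantee for every prior on $\theta$, Dirichlet or not.*

*Proof.* See the appendix. The problem is reduced to imitating one coin, which is done by a recursion over time scales. □

The difficulty is the following. Drawing a coin's bias at random from a coarse grid can give the right mean, but it makes the tosses positively correlated. A counter can cancel this correlation, but counting over the whole horizon takes polynomially many states.

We use a mixture of processes, each of which counts over a narrow range of time scales. Each process leaves errors at finer scales, and other members of the mixture cancel them. Mixing adds numbers of states, whereas nesting the counters would multiply them. Blocks of geometrically distributed length remove the need for a clock.

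Two simpler constructions complement this result. The first is smaller when $\epsilon$ is fixed and $H$ is large. The second improves the theorem of [1] while keeping the projection deterministic.

**Theorem 4.2.** *Every BAPOMDP has*

*(a) a uniform $\epsilon$-approximation with at most $|S|(25dH/\epsilon)^{d/2}$ states;*

*(b) a uniform $\epsilon$-approximation with a deterministic projection and at most $C_d|S|H^{d/2}\epsilon^{-(d+r)}$ states.*

*Proof.* See the appendix. Part (a) uses unbiased rounding, and part (b) adds a cover of the count vectors. □

### 4.2 Lower Bounds

The next theorem applies to all finite models in the sense of Section 3. Its instances have $d=|A|(|Z|-1)$.

**Theorem 4.3.** *Let $|S|=1$ and $|A|,|Z|\ge2$. Let one action have reward 1 and the others reward 0. There are positive constants $c,\epsilon_0,H_0$, depending only on $|A|$ and $|Z|$, such that for $\epsilon\le\epsilon_0$ and $H\ge H_0$:*

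*(a) every uniform $\epsilon$-approximation has at least $c\,\big(H\min\{1/\epsilon,\sqrt{\ln H}\}\big)^{d/2}$ states;*

*(b) every uniform $\epsilon$-approximation with a deterministic projection has at least $c\,H^{d/2}\epsilon^{-d}$ states.*

*Proof.* See the appendix. For (a), a model that starts from a coarse grid must hold information at many time scales at once. □

Let $M^*$ be the least size of a uniform $\epsilon$-approximation of such an instance. In the range of Theorem 4.3, the three theorems give

$$\ln M^*=\tfrac d2\ln H+o\big(\ln (H/\epsilon)\big)\qquad\text{as } H/\epsilon\to\infty,$$

$$M^*=\Theta\big((H/\epsilon)^{d/2}\big)\qquad\text{for }\epsilon\ge(\ln H)^{-1/2}.$$

In particular, no bound of the form $H^{d/2}\,\mathrm{polylog}(1/\epsilon)$ holds for uniform approximations. Part (b) shows that Theorem 4.1 requires projecting to beliefs.

## 5 Conclusion

We have shown that one finite POMDP with $H^{d/2}(H/\epsilon)^{o(1)}$ states approximates a BAPOMDP from all count vectors, and that the exponent $d/2$ is optimal in the worst case.

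The results concern fixed $d$. The constant in Theorem 4.1 grows very quickly as $\delta\to0$, so we do not propose that construction as a practical algorithm. The guarantees concern plans started from a projected belief, and do not say that the finite model's filter tracks the true posterior indefinitely. The exact subpolynomial factor at high precision remains open. So does the exponent of $1/\epsilon$ for deterministic projections, which lies between $d$ and $d+r$.

## Appendix: Theorems and Proofs

Lemma A.1 reduces the upper bounds to a question about one coin. Lemmas A.2 to A.7 lead to Theorem 4.1, with Lemma A.5 as the main step. The proofs of Theorems 4.2 and 4.3 follow.

### Reduction to one coin

A *source* is a finite state set with a time-independent kernel that draws an output and a next state from the current state. A source with binary output has *error* $e(\cdot)$ if, for every $p\in[0,1]$, some initial law makes its first $t$ outputs $e(t)$-close to $t$ independent Bernoulli$(p)$ variables, for all $t$. In our constructions this initial law depends measurably on $p$.

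**Lemma A.1.** *A source with $M$ states and error $e(\cdot)$ yields a finite model with $|S|M^d$ states whose value error is at most $2d\|R\|_\infty\sum_{t\ge0}\gamma^te(t)$, for every initial physical state, prior and plan.*

*Proof.* Sample a row with $k$ outcomes from $k-1$ independent coins: return the index of the first coin showing 1, or $k$ if there is none. Every distribution on the outcomes arises from suitable biases. So a model $\theta$ corresponds to $d$ biases.

The finite model stores $s$ and the states of $d$ independent copies of the source. All copies advance at every step. The coins of the row $T^{sa\cdot}$ determine $s'$, and those of $O^{s'a\cdot}$ then determine $z$. Given $\theta$, start each copy from the initial law for its bias.

Under a fixed plan, the reward at time $t$ is a function of the first $t$ outputs of the copies. Their joint law is within $d\,e(t)$ of that of true coins, which proves the bound for fixed $\theta$. For a prior, average the initial laws over $\theta$, as in (1). □

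### Requests and labellings

A *request of order $m$* is a real polynomial $P(u)=1+c_1u+\dots+c_mu^m$. It has *size* $\sigma$ if $|c_j|\le\sigma^j$ for all $j$. A request will later specify, to order $m$, the density of a block of tosses relative to fair tosses. We write $\equiv$ for equality of all terms of total degree at most $m$, and $\|F\|$ for the sum of the absolute coefficients of a polynomial $F$.

The requests of order $m$ and size $\sigma$ lie in a fixed simplex whose $m+1$ vertices are requests of size $2m\sigma$. In the coordinates $x_j=c_j/\sigma^j$, it is given by $x_j\ge-1$ and $\sum_j(x_j+1)\le2m$. To *round* a request is to draw a vertex according to its barycentric coordinates. These probabilities are affine in the request.

Fix a real $b_0\ge1$ and an integer $b$. A *tree of depth $h$* is an ordered rooted tree with all leaves at depth $h$. It is *regular* if no node has more than $b$ children. In the *random tree*, the numbers of children are independent and geometric on $\{1,2,\dots\}$ with mean $b_0$.

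A *labelling of depth $h$* assigns to each regular tree of depth $h$ a random family of leaf labels from a finite set. Reading the leaves in order gives a word.

An *automaton* is a finite, time-homogeneous Markov chain that may halt, with a label from that set on each state. It outputs the labels of the states it visits. A labelling has *cost* $K$ if some automaton with at most $K$ states outputs each word $w$ with probability at least

$$\Pr(\text{the random tree is regular and its word is }w).$$

**Lemma A.2.**

1. *A mixture of labellings has the sum of their costs. Only the automaton's initial law depends on the mixture weights.*
2. *Take a labelling of cost $K$. Below each leaf, independently apply a labelling of depth $h'$ and cost $K'$ determined by that leaf's label. The result has cost $KK'$.*
3. *Giving all leaves the same fixed label has cost 1, at any depth.*
4. *A labelling with at most $W$ possible words, each of length at most $B$, has cost $BW$.*

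*Proof.* For (1), take the disjoint union of the automata.

For (2), use pairs of states, and advance the outer automaton whenever the inner one halts. The subtrees below the upper tree are independent random trees, and the whole tree is regular exactly when all these parts are. The probability of a regular tree with word $w$ is therefore a sum, over upper words and factorizations of $w$, of products of probabilities. The corresponding automaton probabilities dominate these factor by factor.

For (3), a geometric sum of independent, identically distributed geometric variables is geometric. The number of leaves is thus geometric with mean $b_0^h$, so one state with halting probability $b_0^{-h}$ suffices.

For (4), draw the word at the start, and store it with the current position. □

A labelling by requests $(P_v)$ of order $m$ is *exact for $P$* if, on every regular tree,

$$\mathbb E\prod_vP_v(u_v)\equiv P\Big(\sum_vu_v\Big). \tag{2}$$

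Here $v$ ranges over the leaves and the $u_v$ are indeterminates. Setting all but one of them to zero shows that (2) implies $\mathbb EP_v=P$.

**Lemma A.3.** *For each $m$ there is a constant $C_m$ with the following property. Given $N\ge1$ and a request $P$ of order $m$ and size $\sigma$, there is a random tuple $(P_1,\dots,P_N)$ of requests of order $m$ and size $C_m\sigma\sqrt N$ that satisfies (2) and takes at most $(N+1)^m$ values.*

*Proof.* Let $\mathrm{He}_j$ be the Hermite polynomials, defined by $e^{zu-u^2/2}=\sum_j\mathrm{He}_j(z)u^j/j!$. Choose $\kappa>0$ with $1+\kappa\mathrm{He}_{2m}\ge1/2$ on $\mathbb R$. The ratios $\mathrm{He}_j/(1+\kappa\mathrm{He}_{2m})$ are bounded for $j\le m$. Hence, for $\lambda$ large enough in terms of $m$ alone,

$$f=1+\kappa\mathrm{He}_{2m}+\sum_{j=1}^mc_j(\lambda\sigma)^{-j}\mathrm{He}_j\ \ge0 .$$

Let $G_1,\dots,G_N$ be independent standard Gaussians. Put $G=N^{-1/2}\sum_vG_v$ and

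$$P_v(u)=\sum_{j=0}^m\mathrm{He}_j(G_v)\,(\lambda\sigma\sqrt N\,u)^j/j!.$$

Before truncation at degree $m$, the product $\prod_vP_v(u_v)$ is the Gaussian likelihood ratio that shifts each $G_v$ by $\lambda\sigma\sqrt Nu_v$. It shifts $G$ by $\lambda\sigma\sum_vu_v$. Since $\mathbb E\,\mathrm{He}_j(G+a)=a^j$, we obtain

$$\mathbb E\Big[f(G)\prod_vP_v(u_v)\Big]\equiv P\Big(\sum_vu_v\Big).$$

This identity involves only moments of the $G_v$ of order at most $3m$. By Gaussian quadrature, we may replace their law by a finitely supported law, depending only on $m$, with the same moments. The requests then have size $C_m\sigma\sqrt N$.

Reweighting by the probability density $f(G)$ gives (2). Carathéodory's theorem reduces the support to at most $\binom{N+m}m\le(N+1)^m$ tuples. □

Applying Lemma A.3 to the leaves of a tree will be called a *direct step*. If regular trees have at most $B$ leaves, Lemma A.2(4) bounds its cost by $B^2(B+1)^m$. This is at most $B^{m+3}$ for large $B$.

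**Lemma A.4.** *Let $F(u_1,\dots,u_N)$ be homogeneous of degree $m$, with no pure power $u_v^m$ and with $\|F\|\le\sigma^m$. There is a random tuple of requests of order $m$ and size $\sigma$, taking at most $(2mN+1)^m$ values, such that $\mathbb E\prod_vP_v(u_v)=1+F$ and $\mathbb EP_v=1$ for all $v$.*

*Proof.* Select a term $c\prod_vu_v^{j_v}$ of $F$ with probability $|c|/\sigma^m$. With the remaining probability, set all requests to 1.

For the indices with $j_v>0$, draw signs $\xi_v$ uniformly subject to $\prod\xi_v=\operatorname{sign}c$, and set $P_v(u)=1+\xi_v(\sigma u)^{j_v}$. Set the other requests to 1. There are at least two signs, and the product of any nonempty proper subset of them has mean zero. Both identities follow. Each tuple has at most $m$ entries other than 1, and each of these has $2m$ possible values, which gives the count. □

We call this a *correction step*. On trees with at most $B$ leaves it also has cost $B^{m+3}$ for large $B$. This holds even if $F$ depends on the tree, because the list of possible tuples depends only on $N$, $m$ and $\sigma$.

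The next lemma achieves almost the size of a direct step at a much lower cost.

**Lemma A.5.** *For all $m\ge1$ and $\delta>0$ there are integers $h\ge1$ and $b_*$ with the following property. For all $b\ge b_*$, $b_0\ge1$ and $\sigma>0$, every request of order $m$ and size $\sigma$ has an exact labelling of depth $h$ and cost $b^{\delta h}$ whose labels have size $\sigma b^{(1/2+\delta)h}$.*

*Proof.* We use induction on $m$. For $m=1$, take $h=1$ and give every leaf the request $P$.

Let $m\ge2$, and let $h_0$ be the depth supplied for $(m-1,\delta/4)$. Call the nodes at depth $jh_0$ *layer $j$*. For a node $v$ in a layer, let $\tau_v$ be the subtree from $v$ down to the next layer. Put

$$B=b^{h_0},\qquad g=B^{1/2+\delta/2}.$$

Choose an integer $k$ with $(m+3)(k+1)+1\le\delta k^2/2$. Set $J=k^2$ and $h=Jh_0$. From now on $b$ is large in terms of $m$ and $\delta$.

*Step 1: a cheap step with an error of degree $m$.* Consider a request $Q+cu^m$ of size $\rho$, where $Q$ has order $m-1$. Round $Q$ in the simplex for order $m-1$ and size $\rho$. Apply the induction hypothesis to the chosen vertex, and add $cu^m$ to every resulting label. We call this the *cheap step with parameter $\rho$*. Its cost is $mB^{\delta/4}\le B^{\delta/2}$, and its labels have size $g\rho$.

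Applied to a request $P'$ on a regular tree $\tau$ of depth $h_0$, it gives

$$\mathbb E\prod_wP_w(u_w)\equiv P'\Big(\sum_wu_w\Big)+D_\rho(P',\tau), \tag{3}$$

where $D_\rho(P',\tau)$ is homogeneous of degree $m$. This polynomial is the sum of two parts. The first is the degree-$m$ part of the expected product before $cu^m$ is added, averaged over the rounding. The second is $c\big(\sum_wu_w^m-(\sum_wu_w)^m\big)$.

Both parts are affine in $P'$, and neither contains a pure power. In particular, $\mathbb EP_w=P'$ for every $w$. There are at most $B^m$ monomials of degree $m$, so

$$\|D_\rho(P',\tau)\|\le(Bg\rho)^m+(B\rho)^m\le(2Bg\rho)^m. \tag{4}$$

*Step 2: the corrections.* Let $P$ be the given request. For $0\le i\le j\le J$, define

$$\sigma_i=\sigma g^iB^{2+2i/k},\qquad \sigma_{i,j}=\sigma_ig^{j-i}.$$

Put $P^{(0)}=1+(J+1)(P-1)$, which has size $\sigma_0$, and put $P^{(i)}=1$ for $1\le i\le J$. For $1\le i\le J$, define

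$$F_i(\tau)=-\sum_{0\le l\le i-1-k}D_{\sigma_{l,i-1}}(P^{(l)},\tau). \tag{5}$$

For each $l$ in this sum, $g\sigma_{l,i-1}=\sigma_iB^{-2(i-l)/k}\le\sigma_iB^{-2}$. By (4),

$$\|F_i(\tau)\|\le J(2\sigma_i/B)^m\le\sigma_i^m .$$

So Lemma A.4 applies to $F_i(\tau)$ with size $\sigma_i$.

*Step 3: the labelling.* Take the uniform mixture of branches $i=0,\dots,J$, where branch $i$ proceeds as follows.

1. If $i=0$, give the root the request $P^{(0)}$. If $i\ge1$, give all nodes of layer $i-1$ one fixed label, and at each such node $v$ apply the correction step for $F_i(\tau_v)$. In both cases, layer $i$ now carries requests of size $\sigma_i$.
2. If $i<J$, apply a direct step from each node of layer $i$ to layer $\min(i+k,J)$.
3. For $j=i+k,\dots,J-1$, apply the cheap step with parameter $\sigma_{i,j}$ at each node of layer $j$.

A direct step across $l\ge1$ layers multiplies sizes by at most $C_mB^{l/2}\le g^l$. So every cheap step receives a request of the required size. The final labels have size

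$$\sigma_{i,J}\le\sigma g^JB^{2+2k}\le\sigma B^{(1/2+\delta)J}.$$

By Lemma A.2, the total cost is at most

$$(J+1)\cdot B^{m+3}\cdot B^{(m+3)k}\cdot B^{\delta J/2}\le B^{\delta J}.$$

*Step 4: exactness.* Fix a regular tree. For a node $v$, let $u_v$ be the sum of the indeterminates of the leaves below it. In branch $i$, let $\Pi_j=\mathbb E\prod_{v\in\text{layer }j}P_v(u_v)$ for each layer $j$ that carries requests.

With the convention that the sum is empty for $i=0$,

$$\Pi_i\equiv P^{(i)}(u_{\rm root})+\sum_{v\in\text{layer }i-1}F_i(\tau_v).$$

The direct step preserves this polynomial up to degree $m$.

Every request in layer $i$ has mean $P^{(i)}$, and direct and cheap steps preserve means. Hence *every request in branch $i$ has mean $P^{(i)}$, whatever the tree and the position of the node*. Now $D$ is affine in the request and homogeneous of degree $m$, and all requests have constant term 1. So (3) gives, for $i+k\le j<J$,

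$$\Pi_{j+1}\equiv\Pi_j+\sum_{v\in\text{layer }j}D_{\sigma_{i,j}}(P^{(i)},\tau_v).$$

Sum the final polynomials $\Pi_J$ over all branches. At a node $v$ of layer $j$, errors come from the branches $i\le j-k$. By (5), they cancel against the term $F_{j+1}(\tau_v)$ of branch $j+1$. What remains is $\sum_iP^{(i)}(u_{\rm root})=(J+1)P(u_{\rm root})$. Dividing by $J+1$ gives (2). □

### From labellings to sources

**Lemma A.6.** *Let $0<\delta<1$, let $L$ be sufficiently large in terms of $\delta$, and let $1\le n\le L$. There is a source with at most $L^\delta$ states and outputs $\pm1$ with the following property. For every $|c|\le n^{-1/2}L^{-\delta}$, some initial law makes its first $n$ outputs $1/L$-close to independent signs of mean $c$.*

*Proof.* Put $a=\delta/5$. Choose $m$ with $a(m+1)\ge4$, and put $\kappa=a/(m+3)$. Let $h$ be the depth from Lemma A.5 for $(m,a)$. Set

$$b_0=L^{\kappa/h},\qquad b=\lceil b_0\ln^2L\rceil,\qquad B=b^h=L^{\kappa+o(1)}.$$

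Let $q\ge0$ be the least integer with $L^{\kappa q}\ge n$. Then $q\le1+1/\kappa$ and $B^{q+1}\le nL^a\le L^2$.

*Construction.* Take a root with exactly $B$ children, and attach to each an independent random tree of depth $qh$. Give the root the request $P(u)=\sum_{j\le m}(cu)^j/j!$, which has size $\sigma=n^{-1/2}L^{-\delta}$. Round it, and pass the chosen vertex to the $B$ children by Lemma A.3. Then apply Lemma A.5 $q$ times in succession.

The constructions of Lemma A.2 give an automaton with at most $(m+1)B^{m+3}B^{aq}\le L^{3a+o(1)}$ states. Only its initial law depends on $c$. In a state labelled $1+c_1u+\cdots$, the source emits a sign of mean $c_1$, using fresh randomness, and then moves as the automaton does. After halting, it stays in one extra state.

A node at height $jh$, for $0\le j\le q$, has at most $B^j$ leaves. Its request has size $2mC_m\sigma B^{1/2}B^{(1/2+a)(q-j)}$. At all such nodes and at the root, the size multiplied by $\sqrt{m\cdot\#\text{leaves}}$ is therefore at most

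$$\beta=C\sigma B^{(q+1)/2+aq}\le CL^{-5a/2},$$

where $C$ depends only on $m$. Thus $B\beta\le L^{-a}$. In particular $|c_1|\le1$ at the leaves, so the source is well defined.

*Error on a fixed tree.* Suppose that all $B$ subtrees are regular. Give leaf $t$ a variable $y_t$, and let $u_v$ be the sum of the $y_t$ below $v$. Let $\Phi$ be the linear map that deletes every monomial containing a repeated $y_t$. It is multiplicative on polynomials in disjoint sets of variables. Densities and norms below refer to uniform signs $y_t$.

If $v$ has $N$ leaves, then orthogonality of the multilinear monomials gives, for $i\le m$,

$$\|\Phi(u_v^i)\|_1\le i!\binom Ni^{1/2}\le(mN)^{i/2}. \tag{6}$$

Let $f_v$ be the density of the outputs below $v$, given its request $P_v$. Let $e_j$ be the largest value of $\|f_v-\Phi(P_v(u_v))\|_1$ at height $jh$, and let $e_{q+1}$ be this error at the root. At the leaves, $e_0=0$.

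Given the requests at the next stage, the outputs below its at most $B$ nodes $w$ are independent. Replacing each $f_w$ by $\Phi(P_w(u_w))$ changes their product by at most $(1+e_j)^B-1$ in $L^1$. By (2), the expected new product differs from $\Phi(P_v(u_v))$ only in degrees above $m$. By (6), these terms have norm at most $\sum_{i>m}(B\beta)^i\le2L^{-4}$. Hence

$$e_{j+1}\le(1+e_j)^B-1+2L^{-4}\le 2Be_j+2L^{-4}\qquad\text{whenever }Be_j\le1 .$$

Induction gives $e_j\le2L^{-4}(2B)^j=O(L^{-2})$ for $j\le q+1$.

The desired density is $\prod_t(1+cy_t)$. It differs from $\Phi(P(u_{\rm root}))$ by at most $\sum_{i>m}\beta^i$. So on this tree the outputs are $O(L^{-2})$-close to the desired law.

*Exceptional trees.* The expected number of nodes is $O(L^2)$. Each non-root node has more than $b$ children with probability at most $e^{-\ln^2L}$.

Each of the $B$ subtrees has a geometric number of leaves with mean at least $n$, so it has at least $n$ leaves with probability at least $1/e$. Thus there are fewer than $n$ leaves in total with probability at most $(1-1/e)^B$.

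Both exceptional events have probability $o(1/L)$. Outside them, the automaton's word law dominates that of the labelled tree. The total error is therefore $o(1/L)$. □

**Lemma A.7.** *Let $0<\delta<1$, let $L$ be sufficiently large in terms of $\delta$, and let $1\le n\le L$. There is a source with at most $\sqrt n\,L^\delta$ states and error $e(t)\le2/L$ for all $t\le n$.*

*Proof.* It suffices to treat $p\le1/2$ and to add a copy with complemented outputs. For $p\le L^{-2}$, use a state that always outputs 0.

Otherwise $p\in(2^{-i-1},2^{-i}]$ for some $1\le i\le2\log_2L$. Put

$$n_i=\min\{n,\lceil12n2^{-i}+\log_2L\rceil\}.$$

Divide this interval into $\lceil\sqrt{n_i}L^{\delta/3}\rceil$ equal parts. For each right endpoint $x$, take a copy of the source of Lemma A.6 for $(n_i,\delta/3)$, and slow it down as follows. With probability $2x$ it advances, and outputs 1 if its sign is $+1$ and 0 otherwise. With probability $1-2x$ it stays put and outputs 0.

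For $p$ in the part ending at $x$, use $c=p/x-1$. This satisfies $|c|\le n_i^{-1/2}L^{-\delta/3}$. Independent signs of mean $c$ would produce independent bits of mean $x(1+c)=p$.

If $n_i<n$, the probability of more than $n_i$ advances in $n$ steps is at most $(2enx/n_i)^{n_i}\le2^{-n_i}\le1/L$. So the error is at most $2/L$.

The disjoint union of all copies has $O\big((\sqrt n+\ln^{3/2}L)L^{2\delta/3}\big)$ states, which is at most $\sqrt nL^\delta$ for large $L$. □

**Proof of Theorem 4.1.** We may assume $\delta<1$. Let $L_0$ be the threshold of Lemma A.7 for the exponent $\delta/(2d)$. Apply that lemma with

$$n=\lceil H\ln(4d/\epsilon)\rceil,\qquad L=\max\{L_0,\,8dH/\epsilon\}\ge n .$$

Use $e(t)\le1$ for $t>n$. Lemma A.1 gives value error at most $2dV(2/L+\gamma^n)\le\epsilon V$ for every prior. The number of states is at most

$$|S|\,n^{d/2}L^{\delta/2}\le C_{d,\delta}|S|H^{d/2}(H/\epsilon)^\delta .$$

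The construction never uses $R$. □

### The two simpler constructions

**Proof of Theorem 4.2(a).** Let $G=\lceil3\sqrt{dH/\epsilon}\,\rceil$. The source has states $x_j=\sin^2(j\pi/2G)$ for $0\le j\le G$. State $x$ never changes and emits Bernoulli$(x)$ bits.

The biases 0 and 1 are represented exactly. Round any other $p$ to one of its two neighbours $x\le p\le x'$, so that the result $X$ has mean $p$. With $o=p/(1-p)$, the AM-GM inequality gives

$$\begin{aligned}\frac{\operatorname{Var}X}{p(1-p)}&=(1-x)x'+x(1-x')-o(1-x)(1-x')-\frac{xx'}o\\ &\le\Big(\sqrt{(1-x)x'}-\sqrt{x(1-x')}\Big)^2=\sin^2\frac\pi{2G}.\end{aligned}$$

Given $X$, the density of $t$ outputs relative to Bernoulli$(p)$ bits is $\prod_{i\le t}(1+\lambda\chi_i)$. Here $\lambda=(X-p)/\sqrt{p(1-p)}$, and the $\chi_i$ are the standardized bits.

Put $u=t\lambda^2$, and subtract $1+\lambda\sum_i\chi_i$ from this density. If $u\le1$, the remainder has $L^2$ norm at most $\sqrt{e^u-1-u}\le u$. If $u>1$, it has $L^1$ norm at most $2+\sqrt u\le3u$.

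Since $\mathbb E\lambda=0$, the source has error $e(t)\le\frac32t(\pi/2G)^2$. Lemma A.1 bounds the value error by $3dVH(\pi/2G)^2\le\epsilon V$. Finally, $G+1\le5\sqrt{dH/\epsilon}$. □

**Lemma A.8.** *Consider count vectors for a row with $k\ge2$ outcomes. Let $\Delta=\sum_{n\ge0}(1-\gamma)\gamma^n\,\mathrm{TV}_n$, where $\mathrm{TV}_n$ is the distance between the laws of the first $n$ draws of two Pólya urns. The count vectors can be partitioned into at most $C_kH^{(k-1)/2}\epsilon^{-k}$ sets of $\Delta$-diameter at most $\epsilon$.*

*Proof.* Describe an urn by its proportions $p$ and the inverse $w\in(0,1]$ of its total, allowing real values. After $t$ draws with outcome counts $X_i$, the predictive probabilities are $q_i=(p_i+wX_i)/(1+wt)$. Along a path of parameters,

$$\dot q_i=\frac{\dot p_i}{1+wt}+\frac{\dot w\,(X_i-tp_i)}{(1+wt)^2}.$$

We have $q_i\ge p_i/(1+wt)$. The beta-binomial variance gives $\mathbb E(X_i-tp_i)^2\le tp_i(1+wt)$. So the next draw contributes Fisher information

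$$\mathbb E\sum_i\frac{\dot q_i^2}{q_i}\le\frac2{1+wt}\sum_i\frac{\dot p_i^2}{p_i}+\frac{2kt\,\dot w^2}{(1+wt)^2}.$$

Coordinates that vanish along the whole path are omitted.

These contributions add over draws, and the speed in total variation is at most half the square root of the Fisher information. By Jensen's inequality, the squared speed in $\Delta$ is at most

$$G(w)\sum_i\frac{\dot p_i^2}{p_i}+k\min\Big\{H^2,\frac{G(w)}w\Big\}\dot w^2,\qquad G(w)=\sum_{t\ge0}\frac{\gamma^t}{1+wt}.$$

At fixed $w$, the segment from $p$ to $p'$ thus has length at most $2\sqrt{G(w)}\sum_i|\sqrt{p_i}-\sqrt{p_i'}|$. The vectors $(\sqrt{p_i})_i$ lie on a sphere of dimension $k-1$.

For $w\le1/H$, use $G\le H$. It suffices to take $O((\sqrt H/\epsilon)^{k-1})$ cells for $p$ and $O(1/\epsilon)$ intervals for $w$.

For $wH\in(2^{j-1},2^j]$ with $j\ge1$, splitting the sum at $t=H$ gives

$$G(w)\le\frac{2+\ln(1+wH)}w=O(j2^{-j}H).$$

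Here $2^{-j}H\ge1/2$. It suffices to take $O((\sqrt{j2^{-j}H}/\epsilon)^{k-1})$ cells for $p$ and $O(\sqrt j/\epsilon)$ intervals for $w$. The resulting series in $j$ converges because $k\ge2$. □

**Proof of Theorem 4.2(b).** Draw the outcome sequence of every row in advance. Under a fixed plan, the reward at time $t$ depends on at most $t$ draws from each row. So changing the counts changes $\alpha_\pi$ by at most $2V\sum_{\rm rows}\Delta$.

Apply Lemma A.8 with precision $\epsilon/(4r)$ to each of the $r$ rows. This gives $O(H^{d/2}\epsilon^{-(d+r)})$ product cells, on each of which every $\alpha_\pi(s,\cdot,\cdot)$ varies by at most $\epsilon V/2$.

Take the model of part (a) with precision $\epsilon/2$ and projection $\mathcal P$. For each $s$ and each cell, choose a representative $(\phi,\psi)$ and add one new state with physical state $s$. Its kernel is the average of the old kernels under $\mathcal P(s,\phi,\psi)$.

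The immediate reward depends only on $s$ and the action. So under every plan, the new state has exactly the value of the belief $\mathcal P(s,\phi,\psi)$. Project the whole cell to this state. □

### The lower bounds

**Proof of Theorem 4.3.** Constants depend only on $|A|$ and $|Z|$. Suppose that the approximation has $M$ states. Let $n$ be the largest power of 2 with $3n|A|\le H$. By the choice of $H_0$, we may assume that $n$ is large.

A *round* plays each action once, in a fixed order. Record its observations as $Y_t\in\{0,1\}^d$, with one indicator for each action and each observation except the last. Read once per round, the finite model is a source with states $X_0,X_1,\dots$ and outputs $Y_1,Y_2,\dots$. In a true model, the $Y_t$ are independent with mean $\theta$. We restrict $\theta$ to the cube $\Theta=[1/(4|Z|),1/(2|Z|)]^d$.

Consider a plan that plays $3n$ rounds. It then repeats the rewarded action if the observations lie in a given event, and an unrewarded action otherwise. Let its horizon tend to infinity. Since $\gamma^{3n|A|}\ge\gamma^H\ge1/4$, the probabilities of the event in the finite model and in the BAPOMDP differ by at most $4\epsilon$.

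Now let the counts tend to infinity with proportions tending to $\theta$, and take a convergent subsequence of the projected beliefs. We obtain:

> For every $\theta\in\Theta$, some initial law makes $Y_1,\dots,Y_{3n}$ $4\epsilon$-close to independent rounds of mean $\theta$. If the projection is deterministic, this law is a point mass.

**Part (b).** We have

$$\frac{d}{dp}\Pr(\mathrm{Bin}(n,p)\ge k)=n\Pr(\mathrm{Bin}(n-1,p)=k-1).$$

By Stirling's formula, this is at least $c\sqrt n$ when $p$ is in the range above and $|k-np|\le2\sqrt n$. So the true laws for $\theta$ and $\theta'$ are at distance at least $c\min\{1,\sqrt n\,|\theta-\theta'|_\infty\}$.

Two parameters served by the same initial state have laws within $8\epsilon$ of each other. For small $\epsilon$, they are therefore within $O(\epsilon/\sqrt n)$. Comparing volumes gives $M\ge c(\sqrt n/\epsilon)^d$.

**Part (a).** Put $\zeta=\epsilon+(\ln n)^{-1/2}$ and $\eta=C_0\zeta$, where $C_0\ge1$ will be chosen last. No implied constant below depends on $C_0$. Assume that $\epsilon\le1/64$ and that $M\le c_1(n/\eta)^{d/2}$ for a small constant $c_1$. We will show that $\eta=O(\zeta)$.

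*Step 1: a parameter that no initial state fits.* Let $\bar Y$ be the average of the first $n$ outputs. For a state $x$, define

$$\Theta_x(t)=\big\{\theta\in\Theta:\ \Pr\nolimits_x(|\bar Y-\theta|_\infty\le t/\sqrt n)>3/4\big\}.$$

This set has diameter at most $2t/\sqrt n$ in the maximum norm. Let $U=\{x:\theta\in\Theta_x(\ln n)\}$. The mean of $|U|$ over $\theta\in\Theta$ is $O(M(\ln n/\sqrt n)^d)$. Hence $|U|\le(\ln n)^{O(1)}$ on at least three quarters of $\Theta$.

Put $t_0=2\sqrt d$ and $W_i=\sqrt n(\bar Y_i-\theta_i)/t_0$. If $\theta\in\Theta_x(t_0)$, then $\mathbb E_x\cos W_i\ge\frac34\cos1-\frac14>\frac17$. So whenever $\Theta_x(t_0)$ is nonempty, $\mathbb E_x\sin W_i$ is a sinusoid in $\theta_i$ with frequency $\sqrt n/t_0$ and amplitude above $1/7$.

The points of $\Theta_x(t_0)$ where $|\mathbb E_x\sin W_i|\le\sqrt\eta$ for all $i$ therefore have volume $O((\eta/n)^{d/2})$. For small $c_1$, these $M$ sets cover at most half of $\Theta$. Fix a $\theta$ outside them for which $|U|\le(\ln n)^{O(1)}$, and start the source from its initial law.

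By Chebyshev's inequality, $\Pr(|\bar Y-\theta|_\infty>t_0/\sqrt n)\le1/16+4\epsilon\le1/8$. So $\theta\in\Theta_{X_0}(t_0)$ with probability at least $1/2$. It follows that for some coordinate $i$, with $W=W_i$,

$$\mathbb E\big(\mathbb E[\sin W\mid X_0]\big)^2\ge\frac\eta{2d}. \tag{7}$$

It remains to show that the left side is $O(\zeta)$.

*Step 2: few states are used.* Consider the first time $s\le2n$ with $X_s\notin U$, if there is one. With probability at least $1/4$, the average of the next $n$ outputs is then farther than $\ln n/\sqrt n$ from $\theta$. By Hoeffding's inequality and a union bound, such a window exists with probability at most $4\epsilon+O(ne^{-2\ln^2n})$. So the chain is outside $U$ at some time $s\le 2n$ with probability $O(\zeta)$.

Merge all states outside $U$ into one absorbing state with a fixed output. This changes $\sin W$ by $O(\zeta)$ in squared $L^2$ norm, so it suffices to bound the left side of (7) for the new source. It has $K$ states, where $\ln K=O(\ln\ln n)$. We can couple it with truly independent rounds $Y^*$ so that the first $2n$ outputs agree outside an event of probability $O(\zeta)$.

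*Step 3: information is needed at every scale.* Let $\rho$ be the power of 2 in $[\ln n,2\ln n)$, and put $\tau_j=\rho^j$. Let $\ell$ be the largest integer with $\tau_\ell\le\sqrt n$, so that $\ell$ is of order $\ln n/\ln\ln n$. Put $\Lambda=\ln\ln n$.

For $0\le s<n$ and $1\le j\le\ell$, take

$$\frac1{t_0\sqrt{\tau_j}}\sum_{s+\tau_{j-1}<t\le s+\tau_j-\tau_{j-1}}(Y_{t,i}-\theta_i).$$

Clip it to $[-\Lambda,\Lambda]$ and subtract the mean of the clipped variable under independent rounds. Call the result $T_{s,j}$, so that $|T_{s,j}|\le2\Lambda$. Let $T^*_{s,j}$ be the same function of $Y^*$. Define

$$\mu_{s,j}=\mathbb E[T_{s,j}\mid X_s,X_{s+\tau_j}],\qquad g_j(X_s)=\mathbb E[T_{s,j}\mid X_s].$$

Fix $j$ and an offset $0\le o<\tau_j$. Write "avg" for the average over the $B=n/\tau_j\ge\sqrt n$ indices $s<n$ congruent to $o$ modulo $\tau_j$. Put $W'=\sqrt B\operatorname{avg}T_{s,j}$.

For independent rounds, $\mathbb E(W-W')^2=O(1/\rho+\tau_j/n+e^{-\Lambda^2})$. The three terms come from the omitted margins, the offset and the clipping. Hence, for the source, $\mathbb E(\sin W-\sin W')^2=O(\zeta)$.

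Let $\mathcal G$ be generated by $X_0$ and $X_o,X_{o+\tau_j},\dots,X_{o+n}$. Given $\mathcal G$, the $B$ variables $T_{s,j}$ are independent with means $\mu_{s,j}$. Put $\Psi=\mathbb E[e^{\mathrm iW'}\mid\mathcal G]$ and

$$v=\operatorname{avg}\big(\mathbb E[T_{s,j}^2\mid\mathcal G]-\mu_{s,j}^2\big),\qquad v_0=\mathbb E(T^*_{s,j})^2 .$$

Expanding the characteristic function of each summand to second order gives

$$|\Psi|\le e^{-v/2}+O(\Lambda^3/\sqrt B),\qquad \mathbb E\operatorname{Re}\Psi=e^{-v_0/2}+O(\zeta),$$

where the second estimate also uses the coupling.

By conditional independence, $\operatorname{avg}\mathbb E[T_{s,j}^2\mid\mathcal G]$ is within $O(\Lambda^2/\sqrt B)$ of $\operatorname{avg}T_{s,j}^2$ in $L^1$. Likewise, $\operatorname{avg}(T^*_{s,j})^2$ is within $O(\Lambda^2/\sqrt B)$ of $v_0$. With the coupling, this yields

$$\mathbb E\min\{1,|v-v_0|\}\le\mathbb E\min\{1,\operatorname{avg}\mu_{s,j}^2\}+O(\zeta).$$

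Now use the three relations

$$\mathbb E[\sin W'\mid X_0]=\mathbb E[\operatorname{Im}\Psi\mid X_0],\qquad(\operatorname{Im}\Psi)^2\le2(|\Psi|-\operatorname{Re}\Psi),$$

$$e^{-v/2}\le e^{-v_0/2}+\min\{1,|v-v_0|\}.$$

They bound the left side of (7) by $4\,\mathbb E\min\{1,\operatorname{avg}\mu_{s,j}^2\}+O(\zeta)$, for every $j$ and $o$. Averaging over $o$ and then $j$, and using concavity, we get

$$\mathbb E\big(\mathbb E[\sin W\mid X_0]\big)^2\le4\,\mathbb E\min\Big\{1,\frac1{n\ell}\sum_{s,j}\mu_{s,j}^2\Big\}+O(\zeta). \tag{8}$$

*Step 4: few states cannot hold this information.* We use $\mu^2\le2(\mu-g)^2+2g^2$ and bound the two contributions in turn.

Let $u=s+\tau_j$ and $u'=u-\tau_{j-1}$. Given $X_{u'}$, the state $X_u$ is independent of $(X_s,T_{s,j})$. Write $I$ for mutual information and $\mathrm{Ent}$ for entropy. Pinsker's inequality and data processing give

$$\mathbb E(\mu_{s,j}-g_j(X_s))^2\le8\Lambda^2I(T_{s,j};X_u\mid X_s)\le8\Lambda^2\big[\mathrm{Ent}(X_u\mid X_{u-\tau_j})-\mathrm{Ent}(X_u\mid X_{u-\tau_{j-1}})\big].$$

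For fixed $u\le2n$, the brackets are nonnegative. Over the $j$ with $\tau_j\le u$, they telescope to at most $\ln K$. Therefore

$$\frac1{n\ell}\sum_{s,j}\mathbb E(\mu_{s,j}-g_j(X_s))^2\le\frac{16\Lambda^2\ln K}\ell=O(\zeta). \tag{9}$$

Next regard $g(x)$ and $T_s$ as vectors indexed by $j$. The coordinates of $T_s^*$ depend on disjoint sets of independent rounds. Changing one round changes coordinate $j$ by at most $\tau_j^{-1/2}$. The bounded differences inequality gives $\mathbb Ee^{a\cdot T_s^*}\le e^{|a|^2/8}$ for every vector $a$. Consequently

$$F_s=\max\Big\{0,\ \max_x\big(2g(x)\cdot T^*_s-|g(x)|^2\big)\Big\}$$

satisfies $\mathbb Ee^{F_s}\le K+1$, and so $\mathbb EF_s\le\ln(K+1)$. On the event that the coupled outputs agree,

$$|g(X_s)|^2\le F_s+2g(X_s)\cdot\big(g(X_s)-T_s\big).$$

The last term is bounded by $O(\ell\Lambda^2)$. It has mean zero given the source's history up to time $s$, and it is determined by time $s+\sqrt n$. Two such terms more than $\sqrt n$ apart are thus uncorrelated, so their average over $s<n$ has $L^2$ norm $O(\ell\Lambda^2n^{-1/4})$. Hence

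$$\mathbb E\min\Big\{1,\frac1{n\ell}\sum_s|g(X_s)|^2\Big\}\le O(\zeta)+\frac{\ln(K+1)}\ell+O(\Lambda^2n^{-1/4})=O(\zeta). \tag{10}$$

By (8), (9) and (10), the left side of (7) is $O(\zeta)$. For $C_0$ large enough, this contradicts (7). So $M>c_1(n/(C_0\zeta))^{d/2}$, which proves (a). □
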